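# Exact minimax estimation of a block-diagonal precision matrix with unknown blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of not knowing which variables are correlated is determined for block-diagonal precision matrix estimation. Among $p$ Gaussian variables, an unknown sub-group of size $k$ has an arbitrary covariance matrix and the others are independent. The sample size is $n$, with $k\to\infty$ and $k=o(n)$. It is proved that the cost is exactly zero once $k$ exceeds $(4+\varepsilon)\log p/(1-\log 2)$. For all large $n$, the minimax entropy risk equals the closed-form minimax risk for a known sub-group, with no remainder term. No condition is placed on eigenvalues, sparsity or signal strength, so the sub-group itself may be impossible to identify. The constant $4/(1-\log 2)\approx13.04$ is sharp, and the asymptotic cost below this threshold is found explicitly. The results extend to many unknown blocks of comparable sizes. In particular, the identity holds for a fully block-diagonal matrix whose blocks have size $k$ whenever $C\log p\le k\le n/C$.

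*Keywords:* Precision matrix, block-diagonal structure, entropy loss, exact minimaxity, phase transition.

## 1. Introduction

A precision matrix $\Theta=\Sigma^{-1}$ cannot be estimated without structure when the dimension $p$ is far larger than the sample size $n$. Block-diagonal structure is attractive because it reduces the problem to low-dimensional ones. Yang et al. (2023) proposed the block-diagonal (BD) regularization, which screens out one small correlated sub-group and treats the other variables as independent. They proved consistency under bounded eigenvalues, covariance sparsity, a separation condition and $\log p=o(n^{1/3})$, and they assessed the method numerically by entropy loss. The premise of their method is that the large problem is then no harder than the small one. This paper asks when that premise is true.

Earlier work gives approximate answers. Devijver and Gallopin (2018) obtained a Hellinger oracle-type inequality for selecting a partition of the variables. It requires eigenvalue bounds, and it has a multiplicative constant and a remainder of order $p\log p/n$. Broto et al. (2022) matched the accuracy available with a known partition by recovering the partition. They assumed bounded blocks, bounded eigenvalues, a minimum signal strength and $p<n$.

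A related literature concerns sparse normal means and regression. Groups of logarithmic size remove the logarithm from minimax rates (Cai, 1999; Lounici et al., 2011; Abramovich and Grinshtein, 2013). The oracle constant is approached as the group size grows (Donoho et al., 2013), or under a minimum signal condition (Ndaoud, 2019). These statements hold up to constants or in the limit. Exact statements are delicate, since a preliminary test usually destroys minimaxity (Sclove et al., 1972). Zhou and Hwang (2005) found thresholding rules that are exactly minimax, but their benchmark is the full model rather than the unknown small one.

We show that, for blocks larger than a sharp multiple of $\log p$, the minimax risks with unknown and with known blocks are the same number. An estimator that does not know the blocks has, at every covariance matrix in the model, smaller risk than the classical minimax estimator that does. To our knowledge, no such identity was previously known for an unknown covariance structure.

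The result differs from the existing ones in three respects. First, it is an equality at finite $n$ and $p$. Second, it does not pass through identification: the model contains arbitrarily ill-conditioned blocks and blocks that no method can find. Third, it allows $n$ to be a large constant multiple of $\log p$.

Section 2 presents the model, the estimator and the theorems. Section 3 discusses their scope, and the Appendix contains the proofs.

## 2. Methodology

Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors and $S=n^{-1}\sum_iX_iX_i^\top$. For an index set $A$, write $S_A$ and $\Sigma_A$ for the principal submatrices. The sample total correlation of $A$ is
$$\hat I(A)=\sum_{j\in A}\log S_{jj}-\log\det S_A,$$
and $I(A)$ is defined likewise from $\Sigma$. With $\Psi(V)=\operatorname{tr}(V-\mathbf I)-\log\det V$, the entropy loss is $L(\hat\Theta,\Sigma)=\Psi(\hat\Theta\Sigma)$. We use $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|Y\|_{(r)}=(\mathrm E|Y|^r)^{1/r}$.

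### 2.1. Block-diagonal Model and Oracle Risk

Fix block sizes $2\le k=k_1\le\dots\le k_b=K$ with sum $N\le p$. Let $\Pi$ be the set of partitions of $\{1,\dots,p\}$ into blocks of these sizes and $p-N$ singletons. Let $\mathcal C$ consist of all positive definite matrices that are block-diagonal along some $\pi\in\Pi$. The case $b=1$ is the BD structure of Yang et al. (2023). Our object is
$$\mathcal R=\inf_{\hat\Theta}\sup_{\Sigma\in\mathcal C}\mathrm E\,L(\hat\Theta,\Sigma).$$

The problem with known $\pi$ has a classical solution. For an ordered set $A$ of size $a$ and $0\le q<a$, regress its $(q+1)$th variable on the first $q$. Let $\hat\beta_q$ be the least squares coefficient, $v_q=(-\hat\beta_q^\top,1,0,\dots,0)^\top$ and $s_q=v_q^\top S_Av_q$. The estimator
$$\hat\Theta^0_A=\sum_{q=0}^{a-1}w_q\frac{v_qv_q^\top}{s_q},\qquad w_q=\frac{(n-q-1)(n-q-2)}{n(n-1)},\tag{1}$$
is best equivariant under triangular transformations and is minimax for $\Sigma_A^{-1}$ (James and Stein, 1961; Krishnamoorthy and Gupta, 1989). Its risk is the constant
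$$\rho(a)=\sum_{q=0}^{a-1}\big\{\mathrm E\log(\chi^2_{n-q}/n)-\log w_q\big\}=\sum_{q=0}^{a-1}\Big\{\psi\Big(\frac{n-q}2\Big)+\log\frac{2(n-1)}{(n-q-1)(n-q-2)}\Big\},$$
where $\psi$ is the digamma function. Minimax risks add over known independent groups (see Appendix A.5). The minimax risk with known $\pi$ is therefore
$$\mathcal R^\circ=\sum_{i=1}^b\rho(k_i)+(p-N)\rho(1),$$
and $\mathcal R\ge\mathcal R^\circ$.

### 2.2. Determinant Screening

For $\tau\ge0$ define
$$h(\tau)=\frac{\tau-\log(1+\tau)}4,\qquad \theta=\frac{\tau}{1+\tau}.$$
Singletons receive the score $F=0$, and a set $A$ of size $a\ge2$ receives
$$F(A)=\frac{n\theta}2\hat I(A)-\frac12\binom a2\log(1+\tau)-(a-1)kh(\tau)-\log p.\tag{2}$$
The first two terms approximate the logarithm of a fractional Bayes factor in the sense of O'Hagan (1995).

We also make one small change to (1), following the idea of Stein (1960) and Baranchik (1973) for regression with random design. If $a\ge4$, let $\hat\lambda$ be the ratio of the explained to the residual sum of squares when the fourth variable is regressed on the first three. Put $g=(1+n\hat\lambda)^{-1}$. Define $\hat\Theta_A$ by (1), with $\hat\beta_3$ replaced by $(1-g)\hat\beta_3$ in $v_3$ and with $s_3$ unchanged. If $a<4$, put $\hat\Theta_A=\hat\Theta_A^0$.

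> **Algorithm 1** (Determinant Screening)
>
> **Require:** The matrix $S$, the block sizes and a number $\tau>0$.
>
> **Ensure:**
> 1. Among all refinements of members of $\Pi$, find a partition $\hat\pi$ that maximizes the sum of the scores of its parts.
> 2. Draw a uniformly random ordering of the variables, and give each part the induced order.
> 3. Return the block-diagonal matrix $\hat\Theta$ with blocks $\hat\Theta_A$, $A\in\hat\pi$.

The loss is convex in $\hat\Theta$. Averaging over the orderings therefore gives a nonrandomized estimator whose risk is no larger.

### 2.3. Minimax Properties

We let $p$, $b$ and the block sizes depend on $n$.

**Assumption 1 (Block Sizes)** $k\to\infty$, $K=O(k)$ and $k=o(n)$.

**Assumption 2 (Number of Blocks)** $\log b=o(k)$.

Neither assumption involves $\Sigma$. For a single block they say only that $k\to\infty$ and $k=o(n)$. Write
$$\kappa=h(1)=\frac{1-\log2}{4}.$$

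**Theorem 1 (Exact Minimaxity and Its Threshold)** *Let Assumptions 1 and 2 hold.*

*(a) If $\limsup k^{-1}\log p<\kappa$, fix $\tau<1$ with $h(\tau)>\limsup k^{-1}\log p$. For all sufficiently large $n$, Algorithm 1 satisfies $\mathrm E\,L(\hat\Theta,\Sigma)<\mathcal R^\circ$ for every $\Sigma\in\mathcal C$. Consequently*
$$\mathcal R=\mathcal R^\circ.$$

*(b) If $\liminf k^{-1}\log p>\kappa$, then $\liminf nk^{-2}(\mathcal R-\mathcal R^\circ)>0$.*

The constant has a simple explanation. The proofs show that a block with total correlation $\tau k^2/(2n)$ can be hidden when $kh(\tau)<\log p$. Ignoring such a block costs $\tau k^2/(2n)$, whereas estimating its correlations costs $k^2/(2n)$. When $\log p<kh(1)$, the correlations that cannot be found are therefore not worth estimating.

**Corollary 1 (Any Number of Blocks)** *For every $D\ge1$ there is a constant $C$ such that $\mathcal R=\mathcal R^\circ$ whenever $C\log p\le k\le K\le\min(Dk,\,n/C)$.*

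Corollary 1 is nonasymptotic and does not restrict $b$. It includes the fully block-diagonal case $N=p$.

**Theorem 2 (Cost of the Unknown Blocks)** *Let Assumptions 1 and 2 hold with $K=k$, and let $k^{-1}\log p\to h(\tau_0)$ for some $\tau_0\in[0,\infty)$. Then*
$$\frac{2n}{bk^2}\,(\mathcal R-\mathcal R^\circ)\longrightarrow\max(\tau_0-1,\,0).$$

The oracle pays about $bk^2/(2n)$ for the correlations, in addition to $p\rho(1)$ for the variances. Theorem 2 says that hiding the blocks multiplies the first amount by $\max(\tau_0,1)$.

### 2.4. Unknown Block Sizes

Suppose that only bounds $k$, $K$ and $N$ are given: each block has size in $[k,K]$, and the sizes sum to at most $N$. In step 1 of Algorithm 1, search over all partitions with parts of size at most $K$ and with at most $N$ variables outside singletons.

**Theorem 3 (Adaptation)** *Let Assumption 1 hold, let $\log N=o(k)$, and let $p$ and $\tau$ be as in Theorem 1(a). There is $c>0$ such that, for all large $n$ and every $\Sigma$ of this form,*
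$$\mathrm E\,L(\hat\Theta,\Sigma)\le\mathcal R^\circ+e^{-ck}/n,$$
*where $\mathcal R^\circ$ is computed from the true block sizes.*

Thus the number and the sizes of the blocks are needed only to remove an exponentially small term.

## 3. Discussion

BD regularization rests on reducing a large estimation problem to a small one. In terms of minimax entropy risk, the reduction is lossless for blocks larger than about $13.04\log p$, and every method loses for smaller blocks. Identification of the blocks is not required for the lossless case.

The results have several limitations. They concern Gaussian data with exactly independent blocks, and we have not evaluated how large $n$ must be in Theorem 1. The sharp constant is proved only for $k=o(n)$ and $\log b=o(k)$. Algorithm 1 is a combinatorial search, over at most $(pk)^k$ candidates when $b=1$. It is therefore a benchmark for fast procedures such as column-wise screening, not a replacement for them. We do not know whether the oracle risk can be attained in polynomial time when $p\gg n$.

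## Appendix. Proofs

Assumptions 1 and 2 are in force and $n$ is large, so $N=e^{o(k)}$. The positive constants $c,C$ and all $o(\cdot)$ terms are uniform in $\Sigma$, the ordering and the index sets. They may depend on fixed numbers such as $\tau$ and $\eta$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-ck}$.

Let $Z$ be an $n\times a$ standard Gaussian matrix with $a\le K$, and let $W=Z^\top Z/n$. We use three standard facts.

**(F1)** For $r=O(k)$, the $L^r$ norms of $\|W-\mathbf I\|$ and $\|W^{-1}\|$ are at most $C\sqrt{k/n}$ and $C$, respectively (Davidson and Szarek, 2001; Chen and Dongarra, 2005).

**(F2)** For smooth $\Phi$ and $r\ge2$, $\|\Phi(Z)-\mathrm E\Phi(Z)\|_{(r)}\le C\sqrt r\,\big\|\|\nabla\Phi(Z)\|_F\big\|_{(r)}$ (Pisier, 1986). Smoothness on matrices of full rank is enough. Indeed, the proof integrates along $Z\cos t+Z'\sin t$ for an independent copy $Z'$, and this path almost surely has full rank when $2a\le n$.

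**(F3)** For symmetric $H$, Bernstein's inequality gives $|\operatorname{tr}(W-\mathbf I)H|\le2\|H\|_F\sqrt{x/n}+2\|H\|x/n$ with probability at least $1-2e^{-x}$.

Suppose a set $A$ is split into parts $B$. We write $m$ for the number of parts, $u$ for the number of singleton parts and $f$ for the number of separated pairs. We also put
$$T=\hat I(A)-\sum_B\hat I(B),\qquad\Delta=I(A)-\sum_BI(B).$$
Both are nonnegative by Fischer's inequality. Finally, let $\varphi(x)=-\frac12\log(1-x)$.

### A.1. Preliminary Lemmas

**Lemma 1.** *If $|A|\le K$ and the parts are independent, then $\mathrm E\,e^{xnT/2}=\exp[f\{\varphi(x)+o(1)\}]$, locally uniformly in $x\in(0,1)$.*

*Proof.* The statistic $T$ is invariant under linear maps of each part. We may therefore take $\Sigma_A=\mathbf I$, and Basu's theorem shows that $T$ is independent of the $S_B$. With $t=xn/2$ this gives
$$\mathrm Ee^{tT}=\mathrm E(\det S_A)^{-t}\Big/\prod_B\mathrm E(\det S_B)^{-t}.$$
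By Bartlett's decomposition, $\log\mathrm E(\det S_A)^{-t}=\sum_{q<|A|}\alpha_q$, where
$$e^{\alpha_q}=(n/2)^t\,\Gamma\big(\tfrac{n-q}2-t\big)\big/\Gamma\big(\tfrac{n-q}2\big).$$
Hence $\log\mathrm Ee^{tT}$ is a sum of $f$ increments $\alpha_{q+1}-\alpha_q$ with $q<K$. Each equals $\varphi(x)+o(1)$ by Stirling's formula. ∎

Put $\ell(A)=L(\hat\Theta_A,\Sigma_A)$, $\ell^0(A)=L(\hat\Theta^0_A,\Sigma_A)$ and $\ell^*(A)=\Psi(\Sigma_A^{-1}S_A)$, all equal to zero for $A=\emptyset$. The difference $\xi=\ell(A)-\ell^0(A)$ depends only on the first four variables of $A$. Let $\lambda$ be the population version of $\hat\lambda$ for this ordered quadruple.

**Lemma 2.** *For $|A|\ge4$ and $2\le r\le k$,*
$$\|\xi\|_{(r)}\le\frac{C\sqrt r}n,\qquad\|g\|_{(8)}\le\frac C{1+n\lambda},\qquad\mathrm E\xi\le-\frac c{n(1+n\lambda)}.$$

*Proof.* By invariance, take the three predictors to be standard and the error variance to be one. Then $\lambda=|\beta|^2$, where $\beta$ is the regression coefficient. Write $\hat\beta=\hat\beta_3$, and let $V$ be the Gram matrix of the predictors.

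The variables $V$, $s_3\sim\chi^2_{n-3}/n$ and $z=V^{1/2}(\hat\beta-\beta)\sim N_3(0,\mathbf I)$ are independent. With $Q=|V^{1/2}\beta+z|^2$ we have $g=s_3/(s_3+Q)$. The shrinkage does not change the determinant of (1), so
$$\xi=\frac{w_3}{s_3}\big\{g^2|\hat\beta|^2-2g\hat\beta^\top(\hat\beta-\beta)\big\}.$$
Since $|\hat\beta|^2\le Q\|V^{-1}\|$ and $g^2Q\le s_3$, we get $|\xi|\le\|V^{-1}\|(1+2|z|s_3^{-1/2})$. This proves the first bound.

Both $g(1+n\lambda)$ and its reciprocal are at most
$$2(1+|z|^2)\max(s_3,s_3^{-1})\max(\|V/n\|,\|nV^{-1}\|).\tag{3}$$
This proves the second bound.

Stein's identity, applied given $V$ and $s_3$, yields
$$\mathrm E\xi=\mathrm E\frac{w_3g}{s_3}\Big\{\frac{(s_3+4)|\hat\beta|^2}{s_3+Q}-2\operatorname{tr}V^{-1}\Big\}\le\mathrm E\frac{w_3g}{s_3}\big\{(s_3+4)\|V^{-1}\|-2\operatorname{tr}V^{-1}\big\}.$$
Consider the event that $s_3$ and the eigenvalues of $nV^{-1}$ lie in $[0.99,1.01]$. On it the last brace is below $-0.8/n$, so by (3) it contributes at most $-c/\{n(1+n\lambda)\}$. Its complement has probability at most $e^{-cn}$, and contributes at most $Ce^{-cn}/\{n(1+n\lambda)\}$ by Hölder's inequality. ∎

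**Lemma 3.** *Let $A\subset B$, $|B|\le K$ and $s=|B\setminus A|\ge1$. For $\Lambda=\ell$ and for $\Lambda=\ell^*$,*
$$n\{\Lambda(B)-\Lambda(A)\}=\binom{|B|}2-\binom{|A|}2+o(ks)+\varepsilon,$$
*where the $o(ks)$ term is nonrandom and $\|\varepsilon\|_{(r)}\le C\sqrt{rks}$ for $2\le r\le k$.*

*Proof.* By Lemma 2 we may replace $\ell$ by $\ell^0$. We have $\mathrm E\ell^0(B)=\rho(|B|)$ and $\mathrm E\ell^*(B)=-\sum_{q<|B|}\mathrm E\log(\chi^2_{n-q}/n)$. In both sums the $q$th term is $\{q+O(1+q^2/n)\}/n$, which gives the stated mean.

For the fluctuation, write $W=\Sigma_B^{-1/2}S_B\Sigma_B^{-1/2}=Z^\top Z/n$. For $J\subset B$, let $P_J$ be the projection onto the span of the columns of $\Sigma_B^{1/2}$ indexed by $J$. Let $G_J$ be the pseudo-inverse of $P_JWP_J$. Then $\operatorname{tr}G_J=\operatorname{tr}S_J^{-1}\Sigma_J$ and $\|G_J\|\le\|W^{-1}\|$. Adding one index to $J$ changes each of $P_J$ and $G_J$ by a matrix of rank one.

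Let $J_q$ consist of the first $\min(q,|J|)$ elements of $J$. In (1), $v_qv_q^\top/s_q=S_{J_{q+1}}^{-1}-S_{J_q}^{-1}$ after padding with zeros. Summation by parts gives
$$\ell^0(J)=w_K\operatorname{tr}G_J+\sum_{q=1}^K(w_{q-1}-w_q)\operatorname{tr}G_{J_q}+\log\det(\Sigma_J^{-1}S_J)+\text{const}.$$
The gradient of this expression in $W$ is
$$(G_J-w_KG_J^2)-\sum_{q=1}^K(w_{q-1}-w_q)G_{J_q}^2 .$$

We compare $J=B$ with $J=A$. The first bracket has norm at most $\|W^{-1}\|^2(\|W-\mathbf I\|+Ck/n)$, and its two values differ by a matrix of rank at most $3s$. In the sum, $0\le w_{q-1}-w_q\le2/n$. The symmetric difference of $A_q$ and $B_q$ has at most $2s$ elements, so $G_{B_q}^2-G_{A_q}^2$ has rank at most $4s$. Thus
$$\|\nabla_W\{\ell^0(B)-\ell^0(A)\}\|_F\le C\sqrt s\,\|W^{-1}\|^2(\|W-\mathbf I\|+k/n).$$
The gradient of $\ell^*(J)$ is $P_J-G_J$. It has norm at most $\|W^{-1}\|\|W-\mathbf I\|$, and its two values differ by a matrix of rank at most $2s$.

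Passing from $W$ to $Z$ multiplies the Frobenius norm of a gradient by at most $2(\|W\|/n)^{1/2}$. By (F1), both gradients in $Z$ have $L^r$ norm at most $C\sqrt{ks}/n$. Now apply (F2). ∎

### A.2. Split Blocks and Mixed Sets

In Sections A.2 and A.3, fix $\Sigma\in\mathcal C$ and a partition $\pi\in\Pi$ along which it is block-diagonal. The $b$ non-singleton parts of $\pi$ are the *true blocks*. The ordering is fixed until the last step of A.3. We allow any fixed $\tau>0$ such that
$$\omega:=kh(\tau)-\log p\ge ck .$$

**Lemma 4.** *Fix $\eta>0$. With overwhelming probability, every split of every true block $M$ satisfies*
$$\sum_B\ell(B)-\ell(M)\le-(1-\eta)f/n,\qquad\Delta+f/n\le(1+\eta)T.$$
*Moreover, $\Delta\le2T+R_M$ always holds, where $R_M$ does not depend on the split and $\|R_M\|_{(2)}\le Ck^2/n$.*

*Proof.* It suffices to prove the claim for small $\eta$, with $C\eta$ in place of $\eta$. Apply Lemma 3 to the pairs $A\subset M$ and $\emptyset\subset A$, for all subsets $A$ of true blocks $M$. At most $2b\binom Ks$ pairs have a given $s$. Markov's inequality with $r=\delta k$ and $\delta$ small gives
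$$\Pr(|\varepsilon|>\eta ks)\le(e^2s)^{-\delta k/2}.$$
For $s\le\sqrt k$ we have $\binom Ks=e^{o(k)}$, and for $s>\sqrt k$ we have $2^Ks^{-\delta k/2}\le1$. Hence w.o.p. $|\varepsilon|\le\eta ks$ for all these pairs.

Consider a split with largest part $B_1$, and put $s=|M\setminus B_1|$. Then $2f\ge ks$. Use the pair $B_1\subset M$, and the pairs $\emptyset\subset B$ for the other parts. This gives
$$\Big|\Lambda(M)-\sum_B\Lambda(B)-f/n\Big|\le C\eta f/n,\qquad\Lambda\in\{\ell,\ell^*\},\tag{4}$$
which contains the first inequality.

Define $W$ and $P_B$ as in Lemma 3 for the set $M$, and put $H=\sum_BP_B-\mathbf I$. Direct calculation gives $\operatorname{tr}H=0$, $\Delta=\Psi(\mathbf I+H)$ and
$$T=\Delta+\operatorname{tr}(W-\mathbf I)H+\ell^*(M)-\sum_B\ell^*(B).\tag{5}$$
Write $H=H'+H''$, where $H'$ carries the eigenvalues in $(-1,1]$ and $H''$ those above $1$. Since $y-\log(1+y)\ge\min(y^2,|y|)/4$, we have $\|H'\|_F^2\le4\Delta$ and $\operatorname{tr}H''\le4\Delta$.

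By (F1), w.o.p. $\|W-\mathbf I\|\le\eta$ for all true blocks, and then $|\operatorname{tr}(W-\mathbf I)H''|\le4\eta\Delta$. By (F3) with $x=\eta^2f$, the bound $|\operatorname{tr}(W-\mathbf I)H'|\le C\eta(\Delta+f/n)$ fails with probability at most $2e^{-\eta^2ks/2}$. There are at most $bK^{2s}$ splits with a given $s$, so w.o.p. it holds for all splits. Together with (4) and (5), this proves the second inequality.

For the last claim, the negative eigenvalues of $H$ have sum of squares at most $2\Delta$. Since $\operatorname{tr}H=0$, the nuclear norm of $H$ is at most $\sqrt{8K\Delta}$. Hence
$$|\operatorname{tr}(W-\mathbf I)H|\le\Delta/2+4K\|W-\mathbf I\|^2.$$
Also $\sum_B\ell^*(B)\le K\|W-\mathbf I\|^2\|W^{-1}\|$, because $x-1-\log x\le(x-1)^2/x$. Now use (5) and (F1). ∎

By (2), a split of $A$ into $m\ge2$ parts satisfies
$$F(A)-\sum_BF(B)=\frac{n\theta}2T-\big\{f\varphi(\theta)+(m-1)\omega+u\log p\big\}.\tag{6}$$

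Call a set $A$ with $|A|\le K$ *mixed* if it meets at least two parts of $\pi$. It is split by $\pi$, and $T(A)$, $f(A)$, $m(A)$ and $u(A)$ refer to this split. Put $\zeta(A)=f(A)+k\,m(A)$. The *core* $A^\circ$ is the largest part of the split, with ties broken by a fixed rule. If all parts are singletons, we set $A^\circ=\emptyset$. Let $\mathcal A$ be the collection of mixed parts of $\hat\pi$, and define
$$U=\max_{A\in\mathcal A}\frac{nT(A)}{\zeta(A)},\qquad U'=\max_{A\in\mathcal A}\frac{n|\ell(A)-\ell(A^\circ)|}{k|A\setminus A^\circ|},$$
with empty maxima equal to zero.

**Lemma 5.** *There are constants $\gamma,\delta>0$ with the following properties.*

*(a) With overwhelming probability, every $A\in\mathcal A$ has $\zeta(A)\le Ck$, and its core lies in a true block $M$ with $\min(|A^\circ|,|M\setminus A^\circ|)\ge\delta k$.*

*(b) $\|e^{U/4}\|_{(\gamma k)}\le C$ and $\|U'\|_{(\gamma k)}\le C$. In particular, $U+U'\le C$ w.o.p.*

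*Proof.* The candidate family is closed under refinement, so (6) is nonnegative if $A\in\mathcal A$. Markov's inequality and Lemma 1 with $x=(1-\eta)\theta$ give
$$\log\Pr(A\in\mathcal A)\le f\{\varphi((1-\eta)\theta)-(1-\eta)\varphi(\theta)+o(1)\}-(1-\eta)\{(m-1)\omega+u\log p\}.$$
The first brace is below a negative constant, by strict convexity of $\varphi$. Also $u\le m\le2(m-1)$, $\log p\le Ck$ and $\omega\ge ck$. A small fixed $\eta$ therefore gives
$$\Pr(A\in\mathcal A)\le p^{-u}e^{-c\zeta(A)}.$$

We next count the mixed sets with a given core and given $(u,m,f)$. The singleton parts can be chosen in at most $p^u$ ways. The true blocks containing the remaining non-core parts can be chosen in at most $(b+1)^m$ ways. These parts contain at most $\sqrt{2f}$ indices, because $2f\ge|A|\,|A\setminus A^\circ|$ for a nonempty core. The indices are chosen among at most $K^2$. The count is thus at most
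$$p^u(b+1)^m(K^2+1)^{\sqrt{2f}}=p^ue^{o(\zeta)},$$
where we used $\sqrt f\le\zeta/\sqrt k$. There are $O(K^4)$ triples $(u,m,f)$, and we have $\zeta\ge2k$ and $u\log p\le C\zeta$. So for some $\gamma\in(0,1)$ and every possible core $B$,
$$\sum_{A:\,A^\circ=B}e^{\gamma\zeta(A)}\Pr(A\in\mathcal A)^{1-\gamma}\le1.\tag{7}$$

There are at most $1+b2^K\le e^{Ck}$ cores, so (7) gives the bound on $\zeta$ in (a). For small $\delta$, at most $e^{\gamma k}$ cores violate the size condition. By (7), each of them occurs with probability at most $e^{-2\gamma k}$. This proves (a).

For any nonnegative random variables $Y_A$, Hölder's inequality and (7) give
$$\mathrm E\max_{A\in\mathcal A}Y_A^{\gamma k}\le\sum_A\|Y_A\|_{(k)}^{\gamma k}\Pr(A\in\mathcal A)^{1-\gamma}\le e^{Ck}\max_A\|Y_A\|_{(k)}^{\gamma k}.$$
The variables $\exp\{nT(A)/(4\zeta(A))\}$ have bounded $L^k$ norms, by Lemma 1 with $x=1/2$ and Jensen's inequality. The ratios defining $U'$ have bounded $L^k$ norms by Lemma 3. This proves (b). ∎

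### A.3. Upper Bounds

Let $\hat\Theta_\pi$ be the output of Algorithm 1 with $\pi$ in place of $\hat\pi$, and put
$$\mathcal D=L(\hat\Theta,\Sigma)-L(\hat\Theta_\pi,\Sigma).$$
The partition $\hat\pi$ splits each true block, possibly trivially. Let $d$, $T_*$ and $\Delta_*$ be the sums of $f$, $T$ and $\Delta$ over these splits.

**Proposition 1.** *For every fixed $\eta>0$, w.o.p. $\mathcal D\le(\tau-1+\eta)d/n$. Moreover, $\|\mathcal D_+\|_{(2)}\le e^{o(k)}/n$.*

*Proof.* A nontrivial split of a true block has $2f\ge m(k-1)$. The brace in (6) is then at most
$$f\varphi(\theta)+mkh(\tau)\le f\{\varphi(\theta)+2h(\tau)+o(1)\}=f\{\tau/2+o(1)\}.$$
The total score of $\hat\pi$ is at least that of $\pi$. Subtract the score of their common refinement from both and use (6). This gives
$$T_*\le\{1+\tau+o(1)\}\,d/n+\sum_{A\in\mathcal A}T(A).\tag{8}$$
Next, $L(\hat\Theta,\Sigma)=\Delta_*+\sum_{A\in\hat\pi}\ell(A)$. Since $\ell\ge0$,
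$$\mathcal D\le\Delta_*+\sum_M\Big\{\sum_B\ell(B)-\ell(M)\Big\}+\sum_{A\in\mathcal A}\{\ell(A)-\ell(A^\circ)\},\tag{9}$$
where $B$ runs over the parts into which $\hat\pi$ splits the true block $M$.

Work on the events of Lemmas 4 and 5. Each core takes part in at least $\delta^2k^2$ of the $d$ separated pairs, so $|\mathcal A|\le Cd/k^2$. Each $A\in\mathcal A$ has $\zeta(A)\le Ck$ and $|A\setminus A^\circ|\le f(A)/|A^\circ|\le C$. It therefore contributes at most $Ck/n$ to the last sums in (8) and (9), and both sums are at most $Cd/(kn)$. Lemma 4 now gives
$$\mathcal D\le\{(1+\eta)(1+\tau)-1-(1-\eta)+o(1)\}\,d/n.$$
Rescaling $\eta$ proves the first claim.

For the second claim, we always have $d\le NK$, $|\mathcal A|\le N$ and $\zeta\le2K^2$. By Lemma 5(b), the last sums in (8) and (9) have $L^2$ norm at most $e^{o(k)}/n$. The same then holds for $T_*$, and for $\Delta_*\le2T_*+\sum_MR_M$. The middle term of (9) is at most $N\max_B\ell(B)$, the maximum being over subsets of true blocks. By Lemma 3, this maximum has $L^k$ norm at most $(b2^K)^{1/k}Ck^2/n\le Ck^2/n$. ∎

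Now let $\tau<1$, and take $\eta<1-\tau$. Proposition 1 gives $\Pr(\mathcal D>0)\le e^{-ck}$, and $\mathcal D=0$ when $\hat\pi=\pi$. Two applications of the Cauchy–Schwarz inequality yield
$$\mathrm E\mathcal D\le\|\mathcal D_+\|_{(2)}\Pr(\mathcal D>0)^{1/4}\Pr(\hat\pi\ne\pi)^{1/4}\le n^{-1}e^{-ck}\Pr(\hat\pi\ne\pi)^{1/4}.\tag{10}$$
It remains to show that the shrinkage pays for this remainder at every $\Sigma$. Let $\lambda_*$ be the smallest value of $\lambda$ over all ordered quadruples contained in a true block.

**Proposition 2.** $\Pr(\hat\pi\ne\pi)^{1/4}\le e^{o(k)}/(1+n\lambda_*)$.

*Proof.* Since $\hat\pi$ refines a member of $\Pi$, it joins no more pairs than $\pi$ and has no fewer parts. Comparing both partitions with their common refinement gives
$$\sum_{A\in\mathcal A}f(A)\le d,\qquad\sum_{A\in\mathcal A}\{m(A)-1\}\le\frac{2d}{k-1}.$$
Thus $\sum_{A\in\mathcal A}\zeta(A)\le Cd$, and $\hat\pi\ne\pi$ implies $d>0$. By (8), $T_*\le C(1+U)d/n$. So if $\hat\pi\ne\pi$, some true block is split nontrivially with
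$$T\le t:=C(1+U)k^2/n.$$

Choose a response in the smallest part of this split, and three predictors from the rest of the block. Mutual information in the Gaussian law with covariance $S_M$ cannot increase when variables are discarded. Hence $\log(1+\hat\lambda)\le T$ for this quadruple, and so $n\hat\lambda\le nte^t$. It follows that
$$\mathbf 1\{\hat\pi\ne\pi\}\le(1+nte^t)\max g,$$
where the maximum is over the at most $bK^4$ ordered quadruples in true blocks.

Since $k^2/n=o(k)$, Lemma 5(b) gives $\|1+nte^t\|_{(8)}\le e^{o(k)}$. Lemma 2 gives $\|\max g\|_{(8)}\le e^{o(k)}/(1+n\lambda_*)$. Taking $L^4$ norms completes the proof. ∎

We now average over the ordering. A quadruple attaining $\lambda_*$ comes first in its block with probability at least $K^{-4}$, and every quadruple has $\mathrm E\xi<0$. By Lemma 2,
$$\mathrm E\,L(\hat\Theta_\pi,\Sigma)\le\mathcal R^\circ-\frac{cK^{-4}}{n(1+n\lambda_*)}.\tag{11}$$
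For $\tau<1$, combining (10), (11) and Proposition 2 gives
$$\mathrm E\,L(\hat\Theta,\Sigma)\le\mathcal R^\circ-\frac{cK^{-4}-e^{-ck}}{n(1+n\lambda_*)}<\mathcal R^\circ.\tag{12}$$

### A.4. Lower Bound

**Proposition 3.** *If $b=1$, $\tau>0$ and $\liminf k^{-1}\log p>h(\tau)$, then*
$$\mathcal R\ge\mathcal R^\circ+\{\tau-1-o(1)\}\,k^2/(2n).$$

*Proof.* **Step 1: the prior.** Let $\nu=\lfloor n/(1+\tau)\rfloor$. Choose the block $M$ uniformly among the $k$-subsets. Draw $\Sigma_M$ from the matrix beta law with parameters $\nu/2$ and $(n-\nu)/2$, and give the other variables variance one.

If $V\sim\mathrm{Wishart}_k(n,\mathbf I)$ is independent of $\Sigma_M$, the defining property of this law is that $V^{1/2}\Sigma_MV^{1/2}\sim\mathrm{Wishart}_k(\nu,\mathbf I)$. The matrix $\Sigma_M^{1/2}V\Sigma_M^{1/2}$ has the same eigenvalues and is also orthogonally invariant. Given $M$, we therefore have $nS_M\sim\mathrm{Wishart}_k(\nu,\mathbf I)$.

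Put $\mu_n=\sum_{q<k}(\mathrm E\log\chi_n^2-\mathrm E\log\chi^2_{n-q})=\{1+o(1)\}k^2/(2n)$. Then $\mathrm E\{\hat I(M)\mid M,\Sigma\}=I(M)+\mu_n$ and $\mathrm E\hat I(M)=\mu_\nu$. Using also Lemma 1 with $\nu$ in place of $n$, we obtain
$$\mathrm EI(M)=\{\tau+o(1)\}\frac{k^2}{2n},\qquad\|I(M)\|_{(4)}\le\|\hat I(M)\|_{(4)}\le\frac{Ck^2}n.\tag{13}$$

**Step 2: the block cannot be located.** We use the planting argument of Achlioptas and Coja-Oghlan (2008). Let $x_j\in\mathbb R^n$ be the observations of variable $j$, and let $Y=(x_j/|x_j|)_{j\le p}$. Let $\mathrm E_0$ refer to independent uniform directions.

Given $M$, the law of $Y$ is rotation invariant. The correlation matrix of a $\mathrm{Wishart}_a(\nu,\mathbf I)$ matrix has density proportional to $\det^{(\nu-a-1)/2}$. For $A\subset M$, the density of $Y_A$ relative to uniform directions is thus
$$\mathcal L_A=e^{(n-\nu)\hat I(A)/2}\big/\,\mathrm E_0e^{(n-\nu)\hat I(A)/2}.$$
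For $|A|=a\geq1$ and a small fixed $\eta>0$, Lemma 1 gives
$$\mathrm E(\mathcal L_A^\eta\mid M)=\exp\Big[\binom a2\{\varphi((1+\eta)\theta)-(1+\eta)\varphi(\theta)+o(1)\}\Big]\le p^{\eta a}e^{-cak}.$$
The inequality follows from $\theta\varphi'(\theta)-\varphi(\theta)=2h(\tau)$, from $\binom a2\le ak/2$ and from the hypothesis on $p$.

Let $\bar{\mathcal L}$ be the average of $\mathcal L_J$ over all $k$-subsets $J$. Let $\Xi$ be the contribution to this average of the sets $J$ that meet $M$. Since $\mathrm E(\mathcal L_J\mid M,Y_M)=\mathcal L_{J\cap M}$,
$$\mathrm E(\Xi\mid M,Y_M)\le\sum_{\emptyset\ne A\subset M}(k/p)^{|A|}\mathcal L_A.$$
Concavity and subadditivity of $x^\eta$ give $\mathrm E\,\Xi^\eta\le\sum_{a\ge1}k^{2a}e^{-cak}\le e^{-c_1k}$ for some $c_1>0$.

Let $M'$ be a draw from the posterior law of $M$ given $Y$, conditionally independent of $M$. The marginal density of $Y$ is $\bar{\mathcal L}$, so $\Pr(\bar{\mathcal L}\le\epsilon)\le\epsilon$. Taking $\epsilon=e^{-c_1k/2}$ gives
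$$\Pr(M\cap M'\ne\emptyset)=\mathrm E(\Xi/\bar{\mathcal L})\le\epsilon+\epsilon^{-\eta}\,\mathrm E\,\Xi^\eta\le e^{-ck}.\tag{14}$$

**Step 3: the risk.** The problem is invariant under positive rescaling of each variable, and this group is abelian. By the Hunt–Stein theorem (Kiefer, 1957), it suffices to consider equivariant estimators. The loss of such an estimator has the form $L(\delta(Y),\Omega)$, where
$$\Omega_{ij}=(n-2)\Sigma_{ij}/(|x_i||x_j|).$$
Put $\bar\Omega=\mathrm E(\Omega\mid Y)$. The conditional expected loss is minimized at $\delta=\bar\Omega^{-1}$, so
$$\mathcal R\ge\mathrm E\Psi(\Omega)-\mathrm E\Psi(\bar\Omega)=p\rho(1)+\mathrm EI(M)-\mathrm E\Psi(\bar\Omega).\tag{15}$$
Here we used $\Omega_{jj}\sim(n-2)/\chi_n^2$ and $\Psi(\Omega)=\sum_j\Psi(\Omega_{jj})+I(M)$.

For $i\ne j$ we have $\Omega_{ij}^2\le I(M)\Omega_{ii}\Omega_{jj}$. By (13), both $\Psi(\Omega_M)$ and $\|\Omega_M-\mathbf I\|_F^2$ therefore have $L^2$ norm at most $Ck^4/n$. Write $\mathrm E(\Omega\mid Y,M)=\mathbf I+H^M$. The matrix $H^M$ vanishes outside $M\times M$, and $\bar\Omega=\mathbf I+\mathrm E(H^M\mid Y)$.

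Let $\mathcal E$ be the event that $\Pr(j\in M\mid Y)\le1/2$ for all $j$. Outside $\mathcal E$ we have $\Pr(M\cap M'\ne\emptyset\mid Y)\ge1/4$, so $\mathcal E$ holds w.o.p. by (14).

On $\mathcal E$, all eigenvalues of $\bar\Omega$ are at least $1/2$. Hence
$$\Psi(\bar\Omega)\le\|\bar\Omega-\mathbf I\|_F^2=\mathrm E(\operatorname{tr}H^MH^{M'}\mid Y)\le\mathrm E\big(\|H^M\|_F^2\,\mathbf 1\{M\cap M'\ne\emptyset\}\mid Y\big).$$
Outside $\mathcal E$, convexity gives $\Psi(\bar\Omega)\le\mathrm E\{\Psi(\Omega_M)\mid Y\}$. Jensen's inequality, the Cauchy–Schwarz inequality and (14) now give $\mathrm E\Psi(\bar\Omega)\le e^{-ck}/n$.

Since $\mathcal R^\circ=p\rho(1)+\{1+o(1)\}k^2/(2n)$, the proposition follows from (13) and (15). ∎

### A.5. Proofs of the Theorems

We first record that minimax risks add over independent models on known disjoint groups of variables. By Fischer's inequality, setting the entries of an estimator between groups to zero does not increase the loss. The loss is then a sum over groups, so Bayes risks under product priors add. The loss is nonnegative and continuous with compact sublevel sets, so each minimax risk is the supremum of the Bayes risks (Le Cam, 1986). Additivity follows.

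*Proof of Theorem 1.* Part (a) follows from (12) and $\mathcal R\ge\mathcal R^\circ$. For (b), reveal all blocks except one of size $k$. It is hidden among $p-N+k=\{1-o(1)\}p$ variables. Apply additivity and Proposition 3, with some $\tau>1$ such that $h(\tau)<\liminf k^{-1}\log p$. ∎

*Proof of Corollary 1.* Otherwise there is a sequence of counterexamples with $C\to\infty$. Along it $\log b\le\log p=o(k)$, and Assumptions 1 and 2 hold. This contradicts Theorem 1(a). ∎

*Proof of Theorem 2.* Run Algorithm 1 with any $\tau>\max(\tau_0,1)$. Since $d\le bk^2/2$, Proposition 1 and (11) give
$$\mathcal R\le\mathcal R^\circ+(\tau-1+\eta)\frac{bk^2}{2n}+\frac{e^{-ck}}n.$$
Let $\tau$ decrease to $\max(\tau_0,1)$ and $\eta$ to zero. A matching lower bound is needed only when $\tau_0>1$. Divide the variables into $b$ known groups of size at least $\lfloor p/b\rfloor$, and hide one block in each. By Assumption 2, Proposition 3 applies to every group with any $\tau<\tau_0$. Additivity completes the proof. ∎

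*Proof of Theorem 3.* The proof of (10) uses four properties of the candidate family. It contains $\pi$, it is closed under refinement, its parts have size at most $K$, and each member has at most $N$ non-singleton parts. The enlarged family has all four, so (10) and (11) give the result. ∎

## References

Abramovich, F., Grinshtein, V., 2013. Estimation of a sparse group of sparse vectors. Biometrika 100, 355–370.

Achlioptas, D., Coja-Oghlan, A., 2008. Algorithmic barriers from phase transitions. Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, 793–802.

Baranchik, A.J., 1973. Inadmissibility of maximum likelihood estimators in some multiple regression problems with three or more independent variables. The Annals of Statistics 1, 312–321.

Broto, B., Bachoc, F., Clouvel, L., Martinez, J.-M., 2022. Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis. SIAM/ASA Journal on Uncertainty Quantification 10. arXiv:1907.12780.

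Cai, T.T., 1999. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. The Annals of Statistics 27, 898–924.

Chen, Z., Dongarra, J.J., 2005. Condition numbers of Gaussian random matrices. SIAM Journal on Matrix Analysis and Applications 27, 603–620.

Davidson, K.R., Szarek, S.J., 2001. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, Vol. I, 317–366.

Devijver, E., Gallopin, M., 2018. Block-diagonal covariance selection for high-dimensional Gaussian graphical models. Journal of the American Statistical Association 113, 306–314.

Donoho, D.L., Johnstone, I., Montanari, A., 2013. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. IEEE Transactions on Information Theory 59, 3396–3433.

James, W., Stein, C., 1961. Estimation with quadratic loss. Proceedings of the Fourth Berkeley Symposium 1, 361–379.

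Kiefer, J., 1957. Invariance, minimax sequential estimation, and continuous time processes. The Annals of Mathematical Statistics 28, 573–601.

Krishnamoorthy, K., Gupta, A.K., 1989. Improved minimax estimation of a normal precision matrix. Canadian Journal of Statistics 17, 91–102.

Le Cam, L., 1986. Asymptotic Methods in Statistical Decision Theory. Springer.

Lounici, K., Pontil, M., van de Geer, S., Tsybakov, A.B., 2011. Oracle inequalities and optimal inference under group sparsity. The Annals of Statistics 39, 2164–2204.

Ndaoud, M., 2019. Interplay of minimax estimation and minimax support recovery under sparsity. Algorithmic Learning Theory. arXiv:1810.05478.

O'Hagan, A., 1995. Fractional Bayes factors for model comparison. Journal of the Royal Statistical Society: Series B 57, 99–138.

Pisier, G., 1986. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 167–241.

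Sclove, S.L., Morris, C., Radhakrishnan, R., 1972. Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. The Annals of Mathematical Statistics 43, 1481–1490.

Stein, C., 1960. Multiple regression. Contributions to Probability and Statistics, Stanford University Press, 424–443.

Yang, Y., Dai, H., Pan, J., 2023. Block-diagonal precision matrix regularization for ultrahigh dimensional data. Computational Statistics & Data Analysis 179, 107630.

Zhou, H.H., Hwang, J.T.G., 2005. Minimax estimation with thresholding and its application to wavelet analysis. The Annals of Statistics 33, 101–125.
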